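\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\aGF}{\alpha_{\mathrm{GF}}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mat}[4]{\begin{bmatrix} #1 & #2\\ #3 & #4\end{bmatrix}}

\begin{document}
\title{Sharp Limits on the Regularization Phase Transitions of Alternating Gradient Descent Ascent via Potential Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic regularization is expected to take a minimax algorithm from divergence to convergence once, at a level that gradient flow predicts up to the order of the stepsize $s$. We determine how far this picture extends, for local stability of a stationary point with Hessian norm at most one and regularization $\alpha\in[0,2]$ centered there. It holds for gradient descent ascent and the extragradient method. For alternating gradient descent ascent (AGDA), more regularization can destroy convergence, and we find the exact size of this effect as $s\to0$, in the worst case over all dimensions. The longest interval of convergent $\alpha$ that can be followed by divergence has length $(\pi/2+o(1))/\log(1/s)$. After convergence on $[0,s^\gamma]$, divergence can occur up to $\alpha=\tan\frac{\pi\gamma}{4(1+\gamma)}+o(1)$ and no further. If AGDA converges for every $\alpha$, the regularization needed by gradient flow can be as large as $(\pi/4+o(1))\log\log(1/s)/\log(1/s)$ and no larger. The matching examples are quadratic games that depend on $s$ and have dimension $O(\log(1/s))$. For the first law this order of dimension is necessary.
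\end{abstract}

\section{Introduction}
This paper studies how the local behavior of algorithms for a nonconvex-nonconcave objective $L$ depends on the level $\alpha\geq0$ in the regularized problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\max_{y\in\RR^m}\ L_\alpha(x,y):=L(x,y)+\frac{\alpha}{2}\|x\|^2-\frac{\alpha}{2}\|y\|^2 .
\end{equation}
Write $z=(x,y)$ and $F=(\nabla_xL_\alpha,-\nabla_yL_\alpha)$. We compare three standard methods with stepsize $s$:\\
Gradient Descent Ascent (GDA)
\[ z_{k+1}=z_k-sF(z_k), \]
Alternating Gradient Descent Ascent (AGDA)
\[ x_{k+1}=x_k-sF_x(x_k,y_k),\qquad y_{k+1}=y_k-sF_y(x_{k+1},y_k), \]
and the Extragradient Method (EGM)
\[ z_{k+1}=z_k-sF(z_k-sF(z_k)). \]
Each of them discretizes the gradient flow (GF) $\dot z=-F(z)$.

\citet{Grimmer} observed on a one-layer Generative Adversarial Network (GAN) that increasing $\alpha$ turns the nonconvergent trajectories of GDA and AGDA into convergent ones. They describe this as a phase transition at a critical level, beyond which the stationary point is attractive. For Gaussian data, their Theorem 4.1 states that an ODE model of GDA is attracted once $\alpha$ exceeds an explicit constant plus $O(s)$. One would like to extend this description to general objectives and to all three methods: \emph{there is one transition, and it lies within $O(s)$ of the transition of gradient flow.}

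For GDA and EGM this extension follows from the spectral mapping theorem. For AGDA both halves of it fail. The method can converge on a whole window of levels and diverge at a larger one, and its last transition can be far from that of GF however small $s$ is. The failure nevertheless obeys laws that do not depend on the dimension. We find these laws with their exact constants.

\subsection{Our Contributions}
Our results concern local stability of a stationary point at the origin with $\|\nabla^2L(0)\|\le1$, for $\alpha\in[0,2]$ and $s\to0$. Let $\Lambda=\log(1/s)$.
\begin{enumerate}
\item {\bf The longest window.} If AGDA is attractive on an interval of levels of length $(\pi/2+o(1))/\Lambda$, then it is attractive at all larger levels. The constant $\pi/2$ cannot be lowered (Theorem~\ref{thm:window}). So the relevant scale exceeds every positive power of $s$. Windows on this scale occur in dimension $O(\Lambda)$ and require dimension $\Omega(\Lambda)$.

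\item {\bf The reach of divergence after a short window.} For fixed $\gamma>0$, attraction on $[0,s^\gamma]$ forces attraction beyond $\tan\frac{\pi\gamma}{4(1+\gamma)}+o(1)$. AGDA can be unstable on essentially all of the range in between (Theorem~\ref{thm:reach}).

\item {\bf The largest gain and loss from alternation.} If AGDA is attractive at all levels, then GF needs regularization at most $(\pi/4+o(1))\log\Lambda/\Lambda$, and this is attained. In the other direction, GF, GDA and EGM can be attractive at all levels while AGDA needs regularization $1-o(1)$ (Theorem~\ref{thm:gain}). This is the largest possible loss, since every $\alpha>1$ makes the problem locally strongly convex-strongly concave.
\end{enumerate}
The examples have the symmetric form $f(x)+x^TBy-f(y)$ with $f$ quadratic. They are worst cases built for a given $s$. They do not conflict with results that fix the objective and then let $s\to0$, and we make no claim that they are typical of GANs.

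\subsection{Related Works}
\paragraph{Continuous-time models.}
The closest work is \citet{Grimmer}, which builds on the high-resolution ODEs of \citet{Lu}. Related models appear in \citet{Rosca} and \citet{Chavdarova}. Grimmer et al.\ test AGDA for contraction in a norm within $O(s)$ of the Euclidean one. Proposition~\ref{prop:norm} shows that, inside a window followed by divergence, every quadratic form contracted by AGDA has condition number $\Omega(s^{-2})$.

\paragraph{Spectral analysis of alternating updates.}
The characteristic equation of AGDA is used by \citet{ZhangYu} and \citet{ZPY}. For strongly convex-strongly concave problems, \citet{ZWLG} and \citet{Lee} prove that alternation improves on simultaneous updates. \citet{WangChizat} expand the spectral radius of AGDA around a bilinear game with distinct singular values and find that it follows GF closely. We assume neither convexity nor separation of eigenvalues. We know of no earlier dimension-free bound on the windows above, and of no earlier examples on the logarithmic scale.

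\paragraph{Nonnormal matrices.}
A perturbation of size $s$ can move the spectrum of a Jordan block of size $\log(1/s)$ by a constant \citep{TE}, and such blocks arise when stability is optimized \citep{BLO}. This is the source of amplification in our examples. In our setting the perturbation is dictated by the algorithm, and the work lies in making it depend on $\alpha$ in the extremal way.

\paragraph{Potential theory.}
We use the subharmonicity of the spectral radius, due to \citet{Vesentini}. The comparison function in Lemma~\ref{lem:compare} is the classical equilibrium potential of a linear external field, from the theory of Mhaskar, Rakhmanov and Saff \citep{MS,ST}. Bounding an interval of stable parameters by conformal mapping goes back at least to the gain margin problem of \citet{Tannenbaum}. The shift realization in Lemma~\ref{lem:amp} is standard in linear systems theory.

\section{Single and Repeated Phase Transitions}\label{sec:setup}
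A \emph{game} is a $C^2$ function $L$ on $\RR^n\times\RR^m$, $n,m\ge1$, with $\nabla L(0)=0$ and $\|\nabla^2L(0)\|\le1$ in operator norm. Its dimension is $n+m$. A bound $\|\nabla^2L(0)\|\le\ell$ reduces to this case on replacing $(s,\alpha)$ by $(s\ell,\alpha/\ell)$. Throughout, $0<s\le1/20$ and $\Lambda=\log(1/s)$. Set
\[
A=\nabla^2_{xx}L(0),\quad B=\nabla^2_{xy}L(0),\quad C=-\nabla^2_{yy}L(0),\quad J=\mat{A}{B}{-B^T}{C}.
\]
Then $\|J\|=\|\nabla^2L(0)\|\le1$. The origin is exponentially stable for GF exactly when $\alpha$ exceeds
\[ \aGF=\max\{\re X: X\in\spec(-J)\}. \]

\begin{definition}
A method is \emph{attractive} at $\alpha$ if the Jacobian of its update for~\eqref{eq:problem} at the origin has spectral radius less than one. It is \emph{unstable} at $\alpha$ if this spectral radius exceeds one.
\end{definition}
Attraction means that, near the origin, each step shrinks some norm $\|z\|_P=(z^TPz)^{1/2}$ with $P\succ0$ by a fixed factor. The two simultaneous methods behave as expected.

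\begin{prop}\label{prop:simultaneous}
For every game, the spectral radii of GDA and EGM are strictly decreasing in $\alpha\in[0,2]$. In this range both methods are attractive if $\alpha\ge\aGF+14s$ and unstable if $\alpha\le\aGF-14s$.
\end{prop}

The Jacobian of AGDA is not a polynomial in $J+\alpha I$. It equals
\begin{equation}\label{eq:Z}
H(\alpha)=I+s(Z(\alpha)-\alpha I),\qquad Z(\alpha)=-J-s\mat{0}{0}{B^T(A+\alpha I)}{B^TB}.
\end{equation}
We use these formulas for complex $\alpha$ as well. An eigenvalue $X$ of $Z(\alpha)$ corresponds to the eigenvalue
\[ \mu=1+s(X-\alpha) \]
of $H(\alpha)$. From now on, a scalar added to a matrix stands for that multiple of the identity.

\begin{lemma}\label{lem:basic}
For all complex $\alpha,\beta,X$ we have $\|Z(\alpha)\|\le1+s+s|\alpha|$, $\|Z(\alpha)-Z(\beta)\|\le s|\alpha-\beta|$, and
\begin{equation}\label{eq:char}
\det(X-Z(\alpha))=\det\mat{X+A}{B}{-\mu B^T}{X+C}.
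\end{equation}
In particular, $X\in\spec(-J)$ if and only if $X\in\spec Z(X)$. If $\alpha\in[0,2]$ and $X\in\spec Z(\alpha)$, then
\begin{equation}\label{eq:test}
|\mu|\le1\ \Longrightarrow\ \re X\le\alpha,\qquad\qquad |\mu|\ge1\ \Longrightarrow\ \re X\ge\alpha-5s .
\end{equation}
Finally, AGDA is attractive on $(1+3s,2]$.
\end{lemma}

Repeated transitions already occur with one variable per player. Take
\[ A=\tfrac14-\tfrac{s}{40},\qquad C=-\tfrac14-\tfrac{s}{40},\qquad B^2=\tfrac1{16}-\tfrac{s^2}{6400}, \]
and put $v=\alpha-s/40$. For $\alpha\in[0,2]$ we have $\tr H>0$ and
\[ \det H=(1-sv)^2-\tfrac{s^2}{16}\in(0,1),\qquad 1-\tr H+\det H=s^2\left(v^2-\tfrac{s^2}{6400}\right). \]
Hence AGDA is attractive on $[0,s/80)$, unstable on $(s/80,3s/80)$, and attractive again on $(3s/80,2]$. An $O(s)$ error term would absorb this example. In higher dimensions the effect is much larger.

\section{The Attractive Regularization Levels of AGDA}\label{sec:main}
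Section~\ref{sec:laws} states the three main theorems. Section~\ref{sec:tools} gives the tools for their universal bounds, and Section~\ref{sec:needed} shows two properties that long windows force on a game. All proofs are in Appendix~\ref{app}.

\subsection{Three Sharp Laws}\label{sec:laws}
In each theorem, the smallness required of $s$ and the constant in $O(\Lambda)$ depend only on the parameters fixed at the start.

\begin{theorem}\label{thm:window}
Fix $\delta\in(0,1)$. The following hold for all sufficiently small $s$.\\
1. {\bf Bound:} For every game, if AGDA is attractive on $[\alpha_0,\alpha_1]\subset[0,2]$ and
\[ \alpha_1-\alpha_0\ge\frac{\pi/2+\delta}{\Lambda}, \]
then it is attractive on $[\alpha_0,2]$.\\
2. {\bf Example:} There is a quadratic game of dimension $O(\Lambda)$ for which AGDA is attractive on $[0,(\pi/2-\delta)/\Lambda]$ and unstable at some $\alpha\in(0,(\pi/2+\delta)/\Lambda)$.
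\end{theorem}

A shorter window does not prevent later divergence, but it still limits where divergence can occur.

\begin{theorem}\label{thm:reach}
Fix $\gamma>0$, let $r_\gamma=\tan\frac{\pi\gamma}{4(1+\gamma)}$, and fix $\delta\in(0,r_\gamma)$. The following hold for all sufficiently small $s$.\\
1. {\bf Bound:} For every game, if AGDA is attractive on $[0,s^\gamma]$, then it is attractive on $[r_\gamma+\delta,2]$.\\
2. {\bf Example:} There is a quadratic game of dimension $O(\Lambda)$ for which AGDA is attractive on $[0,s^\gamma]$ and unstable on all of $[3s^\gamma,r_\gamma-\delta]$.
\end{theorem}

Since $r_\gamma\to1$ as $\gamma\to\infty$, AGDA can converge with no regularization and yet diverge at $\alpha=0.99$. The last theorem compares AGDA with its continuous-time limit.

\begin{theorem}\label{thm:gain}
Fix $\delta\in(0,1/2)$. The following hold for all sufficiently small $s$.\\
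1. {\bf Bound:} For every game, if AGDA is attractive on $[0,1/\Lambda]$, then
\[ \aGF\le\left(\frac\pi4+\delta\right)\frac{\log\Lambda}{\Lambda}. \]
2. {\bf Example of gain:} There is a quadratic game of dimension $O(\Lambda)$ for which AGDA is attractive on $[0,2]$ and $\aGF\ge(\pi/4-\delta)\log\Lambda/\Lambda$.\\
3. {\bf Example of loss:} There is a quadratic game of dimension $O(\Lambda)$ with $\aGF\le-c$, where $c=c(\delta)>0$, for which GDA and EGM are attractive on $[0,2]$, while $H(\alpha)$ has a real eigenvalue larger than $1+s\delta/2$ for every $\alpha\in[0,1-\delta]$.
\end{theorem}

By Proposition~\ref{prop:simultaneous}, EGM never saves more than $14s$ of regularization over GF. So in the second part AGDA converges on a range of length of order $\log\Lambda/\Lambda$ on which EGM is unstable.

\subsection{Dimension-Free Bounds from Complex Regularization}\label{sec:tools}
By Lemma~\ref{lem:basic}, the spectrum of $Z(\alpha)$ stays near the unit disc until $|\alpha|$ is of order $1/s$. This weak information on a very large disc can be combined with attraction on a short real interval, because of the following fact.

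\begin{lemma}\label{lem:sub}
Let $\psi$ be harmonic on an open disc that contains $\spec Z(\alpha)$ for all $\alpha$ in an open set. Then $\alpha\mapsto\max\{\psi(X):X\in\spec Z(\alpha)\}$ is continuous and subharmonic on that set.
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $R>2M>0$ and $\bar u,\eta\ge0$. Let $u$ be continuous on $\{|a|\le R\}$, subharmonic inside, and at most $\bar u$ on $\{|a|=R\}$.\\
1. If $u\le\eta$ on $[0,2M]$, then for $|a|\le R$,
\[ u(a)\le\eta+\bar u\,\frac{\log(2|a|/M+3)}{\log(R/M-1)} . \]
2. If $u(a)\le a+\eta$ on $[0,2M]$ and $\bar u\le M\log(R/M-1)$, then for $a=M(1+\cosh\zeta)\le R$ with $\zeta>0$,
\[ u(a)\le a+\eta-M(\sinh\zeta-\zeta). \]
\end{lemma}

We apply these with $\psi$ close to $\re\arctan X$, which has slope one at the origin and supremum $\pi/4$ on the unit disc. The second part then applies with $M\approx\pi/(4\Lambda)$. The length $2M$ of its interval is the window in Theorem~\ref{thm:window}.

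\subsection{The Dimension and Conditioning That Windows Require}\label{sec:needed}
\begin{prop}\label{prop:dimension}
Suppose that, for a game of dimension $d$, AGDA is attractive on $[\beta,\beta+w)$ but not at $\beta+w$, where $0\le\beta<\beta+w\le2$. Then $w\le24\,s^{1/(2d)}/\Lambda$.
\end{prop}
Thus a window of length $1/\Lambda$ requires $d\ge\Lambda/(2\log24)$, and the dimension in Theorem~\ref{thm:window} has the optimal order. Windows also cannot be certified by a well-conditioned norm.

\begin{prop}\label{prop:norm}
Let $\beta\in[0,2]$. If $\|H(\beta)\|_P<1$ for some $P\succ0$ with condition number at most $(5s)^{-2}$, then AGDA is attractive on $[\beta,2]$.
\end{prop}

\section{Games That Attain the Bounds}\label{sec:examples}
All of our examples are feedback loops built from two kinds of blocks. A \emph{link} uses the alternation error to produce a gain of order $s$ that vanishes at a chosen level $\alpha$. A chain of about $\Lambda$ \emph{amplifiers} then magnifies this gain.

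\subsection{Games from Matrices}
Let $G$ be a complex square matrix with $\|G\|\le1$. Define
\[
\hat G=\mat{\re G}{-\im G}{\im G}{\re G},\qquad A=C=\frac{\hat G+\hat G^T}{2},\qquad B=\frac{\hat G-\hat G^T}{2},
\]
and $L_G(x,y)=\frac12x^TAx+x^TBy-\frac12y^TAy$. For $|X-\alpha|\le5$, let $t$ be the principal square root of $\mu=1+s(X-\alpha)$, and put $p=(1+t)/2$ and $q=(1-t)/2$. Then
\begin{equation}\label{eq:pq}
p+q=1,\qquad q=O(s),\qquad pq=-s(X-\alpha)/4 .
\end{equation}
Finally, let $\Delta_G(X,\alpha)=\det(X+pG+qG^*)$.

\begin{lemma}\label{lem:game}
$L_G$ is a game, and for this game $\det(X-Z(\alpha))=\big(\Delta_G(X,\alpha)\,\overline{\Delta_G(\bar X,\bar\alpha)}\big)^2$.
\end{lemma}
So GF sees the matrix $G$, while AGDA sees $G$ mixed with a small multiple of its adjoint.

\subsection{A Nearly Optimal Amplifier}
To match the constants in Section~\ref{sec:main}, the logarithm of the amplifier's gain must imitate the arctangent.

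\begin{lemma}\label{lem:amp}
For every $\eta\in(0,1/10]$ there are $\varepsilon\in(0,1/10)$, $T_0>0$, a real matrix $G_0$ and real vectors $b_0,c_0$ with
\[ \|G_0\|\le1-2\varepsilon,\qquad\spec G_0=\{\varepsilon\},\qquad\|b_0\|\le\varepsilon,\qquad\|c_0\|\le1, \]
such that
\[ c_0^T(X+G_0)^{-1}b_0=e^{T_0(1-\omega(X))}\quad\text{on }Q'=[-\varepsilon/4,2]+i[-3,3]. \]
Here $\omega$ is holomorphic near $Q'$, is real and increasing on $[-\varepsilon/4,2]$, and satisfies
\begin{equation}\label{eq:omega}
\omega(0)=0,\qquad\re\omega(X)\ge\omega(\re X)\ \text{ on }Q',\qquad\Big|\omega'(x)-\frac{4}{\pi(1+x^2)}\Big|\le\eta\ \text{ on }[0,2].
\end{equation}
\end{lemma}
Integrating the last bound and using the concavity of $\arctan$ gives
\begin{equation}\label{eq:omega2}
\left|\omega(x)-\tfrac4\pi\arctan x\right|\le\eta x,\qquad\omega(x)\ge x/2\qquad(0\le x\le2).
\end{equation}

\subsection{Closing the Loop}
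Fix $\eta$ and the objects given by Lemma~\ref{lem:amp}, and let $Q=[-\varepsilon/4,2]+i[-2,2]$. Also fix an integer $N\ge1$ and a number $\gamma_0>0$. Constants in this subsection depend only on $\eta$, $N$ and $\gamma_0$.

\begin{prop}\label{prop:ring}
Let $s$ be sufficiently small, let $\nu\in\{0,\varepsilon\}$, and let $\Gamma$ be real with $1\le|\Gamma|\le s^{-\gamma_0}$. For $j=1,\dots,N$, let $\varphi_j(X,\alpha)$ be either $\alpha-a_j$ with $a_j\in[0,1]$, or $\alpha-X$. Then there is a matrix $G$ of size $O(\Lambda)$ with $\|G\|\le1$ such that, for $X\in Q$ and complex $|\alpha|\le2$, the equation $\Delta_G(X,\alpha)=0$ is equivalent to
\begin{equation}\label{eq:loop}
\cL(X,\alpha):=\Gamma\,\frac{\prod_{j=1}^N\varphi_j(X,\alpha)}{(1+4X)^{3N}}\,e^{-T\omega(X-i\nu)+E(X,\alpha)}=1 .
\end{equation}
The number $T$ satisfies $0\le T-N\Lambda-\log|\Gamma|\le O(1)$. The function $E$ is holomorphic and uniformly $O(s\Lambda)$. If $\nu=0$, it is real for real arguments.
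\end{prop}

For these games, stability reduces to a scalar inequality. Let
\[ \Phi(x)=T\omega(x)+3N\log(1+4x). \]

\begin{lemma}\label{lem:decide}
Consider the game $L_G$ from Proposition~\ref{prop:ring}, with $s$ sufficiently small and $\alpha\in[0,2]$.\\
1. If every $\varphi_j$ is $\alpha-a_j$ and $|\Gamma\prod_j(\alpha-a_j)|\,e^{-\Phi(\alpha)}\le3/4$, then AGDA is attractive at $\alpha$.\\
2. If $\nu=0$ and $\cL(x,\alpha)>1$ for some $x\in[\alpha,2]$, then $H(\alpha)$ has a real eigenvalue larger than $1+s(x-\alpha)$.
\end{lemma}

A single link suffices for Theorems~\ref{thm:reach} and~\ref{thm:gain}. For the constant in Theorem~\ref{thm:window} we use many links, tuned to the roots of the following polynomial.

\begin{lemma}\label{lem:laguerre}
For every $\eta\in(0,1)$ there are a point $\xi_1\in(2-\eta,2)$ and a real polynomial $W$ of some degree $N\ge1$, with all roots real and nonnegative, such that
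\[ |W(\xi)|e^{-N\xi}\le\tfrac12\ \text{ on }[0,2-\eta],\qquad W(\xi_1)e^{-N\xi_1}=2 . \]
\end{lemma}

\section{Conclusion}
For local stability at small stepsizes, the picture of a single regularization threshold near that of gradient flow extends to all games for GDA and EGM. For AGDA, uniformly in the dimension, it is replaced by the three laws of Section~\ref{sec:laws}, whose leading constants cannot be improved. Our analysis is local and deterministic. It leaves open which invariant sets appear when convergence is lost again, and whether long windows survive stochastic gradients.

\appendix
\section{Deferred Proofs}\label{app}
In this appendix $x$ and $y$ denote real numbers, usually the real and imaginary parts of $X$.

\subsection{Proof of Proposition~\ref{prop:simultaneous}}
The eigenvalues of the two Jacobians are $1-w$ and $1-w+w^2$, where $w=s(\alpha+\lambda)$ and $\lambda\in\spec J$. Here $|w|\le3s<1/2$. Increasing $\alpha$ increases $\re w$ and fixes $\im w$. This strictly decreases both $|1-w|$ and $|1-w+w^2|=|w-e^{i\pi/3}|\,|w-e^{-i\pi/3}|$.

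Since $1-\re w\le|1-w|\le1-\re w+|w|^2/2$, both moduli differ from $1-\re w$ by at most $\frac32|w|^2<14s^2$. So both spectral radii differ from $1-s(\alpha-\aGF)$ by less than $14s^2$.\qed

\subsection{Proof of Lemma~\ref{lem:basic}}
The matrices $B$ and $[A\ \ B]$ are submatrices of $J$, so they have norm at most one. The two norm bounds then follow from~\eqref{eq:Z}. Subtracting $sB^T$ times the first block row of $X-Z(\alpha)$ from the second gives~\eqref{eq:char}. At $\alpha=X$ we have $\mu=1$, and the right side of~\eqref{eq:char} is $\det(X+J)$.

For $\alpha\in[0,2]$ and $X\in\spec Z(\alpha)$ we have $|X-\alpha|^2\le(3+3s)^2<10$. Now~\eqref{eq:test} follows from $|\mu|^2=1+2s(\re X-\alpha)+s^2|X-\alpha|^2$. Lastly, $\|H(\alpha)\|\le1-s\alpha+s(1+3s)<1$ for $\alpha\in(1+3s,2]$.\qed

\subsection{Proofs of Lemmas~\ref{lem:sub} and~\ref{lem:compare}}
The theorem of \citet{Vesentini} states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic; see also \citet[Section 6.4]{Ransford}. Write $\psi=\re f$ with $f$ holomorphic on the disc, and apply the theorem to $\exp f(Z(\alpha))$. Together with the continuity of eigenvalues, this proves Lemma~\ref{lem:sub}.

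For Lemma~\ref{lem:compare}, write $a=M(1+\cosh\zeta)$ with $\re\zeta\ge0$. Then $e^\zeta$ is a holomorphic function of $a\notin[0,2M]$. So the functions
\[ V_1(a)=\re\zeta,\qquad V_2(a)=M\re(1+e^{-\zeta}+\zeta) \]
are harmonic off $[0,2M]$. They extend continuously to this interval, where $\zeta$ is imaginary, with values $V_1=0$ and $V_2(a)=a$. Also $V_2\ge MV_1$. From $|\cosh\zeta|\le e^{\re\zeta}\le2|\cosh\zeta|+1$ we get
\[ V_1(a)\le\log(2|a|/M+3)\ \text{ everywhere},\qquad V_1(a)\ge\log(R/M-1)\ \text{ for }|a|=R. \]
The maximum principle on $\{|a|<R\}\setminus[0,2M]$ gives $u\le\eta+\bar uV_1/\log(R/M-1)$ in the first case and $u\le\eta+V_2$ in the second. For real $\zeta>0$ we have $a-V_2(a)=M(\sinh\zeta-\zeta)$.\qed

\subsection{Proofs of the Bounds in Theorems~\ref{thm:window}, \ref{thm:reach} and~\ref{thm:gain}}
The principal arctangent is holomorphic off $\{iy:|y|\ge1\}$. On this domain,
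\[ \re\arctan(x+iy)=\tfrac12\arg(1-x^2-y^2+2ix), \]
with the argument in $(-\pi,\pi)$. It follows that, on the same domain,
\begin{equation}\label{eq:arctan}
\re\arctan X\ \begin{cases}\ \le\pi/4&\text{if }|X|\le1,\\ \ \le0&\text{if }\re X\le0,\\ \ \ge\arctan(\re X)&\text{if }\re X\ge0.\end{cases}
\end{equation}
Fix $\varepsilon\in(0,1)$, to be chosen small in terms of $\delta$. The constants $c_1,c_2,\dots$ below depend only on $\varepsilon$. Let
\[ \sigma=1+\varepsilon,\qquad R=\frac{\varepsilon}{4s},\qquad h(X)=\sigma\re\arctan(X/\sigma). \]
The function $h$ is harmonic on the strip $|\im X|<\sigma$. There it satisfies
\begin{equation}\label{eq:h}
h(iy)=0,\qquad\partial_xh(X)=\re\frac1{1+X^2/\sigma^2}>0,\qquad\partial_xh(iy)\ge1 .
\end{equation}
For small $s$ and $|\alpha|\le R+3$, Lemma~\ref{lem:basic} places $\spec Z(\alpha)$ in the disc $\mathcal D=\{|X|\le1+\varepsilon/2\}$.

\paragraph{Theorem~\ref{thm:window}, part 1.}
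Put $M=(1+2\varepsilon)\pi/(4\Lambda)$ and $w=(2+\varepsilon)M$, with $\varepsilon$ so small that $w\le(\pi/2+\delta)/\Lambda$. Suppose the claim fails. Let $\alpha_2$ be the first point of $(\alpha_1,2]$ at which AGDA is not attractive, and let $\beta=\alpha_2-w\ge\alpha_0\geq0$. Then AGDA is attractive on $[\beta,\alpha_2)$, and $H(\alpha_2)$ has spectral radius one. By~\eqref{eq:test}, there is $X_1=x_1+iy_1\in\spec Z(\alpha_2)$ with $|x_1-\beta-w|\le5s$.

The slope of $h$ varies along the imaginary axis, so we normalize it at height $y_1$ and penalize the other heights. Let $\kappa=\partial_xh(iy_1)\in[1,c_1]$ and
\[
\psi(X)=\frac{h(X-\beta)}{\kappa}+\sqrt w\,\re\big[(X-X_1)^2\big],\qquad u(a)=\max_{X\in\spec Z(\beta+a)}\psi(X).
\]
By Lemma~\ref{lem:sub}, $u$ is continuous and subharmonic near $\{|a|\le R\}$. We check the hypotheses of the second part of Lemma~\ref{lem:compare}.

Let $X\in\mathcal D$. Either $\re(X-\beta)\le0$, or $|X-\beta|\le|X|<\sigma$ because $\beta\ge0$. So~\eqref{eq:arctan} gives $\psi(X)\le\sigma\pi/4+9\sqrt w$. For small $s$ this is at most $M\Lambda$, and $\Lambda\le\log(R/M-1)$. Hence $\bar u=M\Lambda$ is admissible.

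Next consider the rectangle $|x|\le2$, $|y|\le1+\varepsilon/2$. By~\eqref{eq:h} and compactness, the $x$-derivative of $h(X-\beta)/\kappa$ is at least some $c_2>0$ there. The $x$-derivative of the penalty is at most $8\sqrt w$ in modulus. So $\psi$ is increasing in $x$ on the rectangle for small $s$. Let $a\in[0,2M]$ and $x+iy\in\spec Z(\beta+a)$. Then $x\le\beta+a\le2$ by~\eqref{eq:test}. Expanding $h$ at $iy$, and using that $\partial_xh(iy)$ is Lipschitz in $y$, we get
\[
\psi(x+iy)\le\psi(\beta+a+iy)\le a+c_3w|y-y_1|+c_3w^2-\sqrt w\,(y-y_1)^2\le a+c_4w^{3/2}.
\]
The last step maximizes a quadratic in $|y-y_1|$.

Lemma~\ref{lem:compare} now applies at $a=w$, where $\cosh\zeta=1+\varepsilon$. It gives
\[ u(w)\le w+c_4w^{3/2}-c_5w,\qquad c_5=\frac{\sinh\zeta-\zeta}{2+\varepsilon}>0 . \]
On the other hand, $u(w)\ge\psi(X_1)=h(x_1-\beta+iy_1)/\kappa\ge w-5s-c_6w^2$. Since $w\to0$ and $s/w\to0$, these two bounds contradict each other for small $s$.\qed

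\paragraph{Theorems~\ref{thm:reach} and~\ref{thm:gain}, part 1.}
Suppose AGDA is attractive on $[0,w]$, where $0<w\le1$. Let $u(\alpha)=\max\{h(X):X\in\spec Z(\alpha)\}$. Then $u\le\sigma\pi/4$ for $|\alpha|\le R$ by~\eqref{eq:arctan}, and $u\le c_7w$ on $[0,w]$ by~\eqref{eq:test} and~\eqref{eq:h}. Apply the first part of Lemma~\ref{lem:compare} with $M=w/2$, and then~\eqref{eq:arctan}. For every complex $|\alpha|\le2$ and every $X\in\spec Z(\alpha)$ with $\re X\ge0$, we obtain
\begin{equation}\label{eq:green}
\arctan\frac{\re X}{\sigma}\le c_7w+\frac\pi4\cdot\frac{\log(8/w+3)}{\log(\varepsilon/(2sw)-1)} .
\end{equation}

For $w=s^\gamma$ the right side tends to $\pi\gamma/(4(1+\gamma))$. If AGDA is not attractive at $\alpha\in[5s,2]$, then~\eqref{eq:test} provides an eigenvalue with $\re X\ge\alpha-5s$. So $\alpha\le\sigma r_\gamma+o(1)$. With $\varepsilon=\delta/2$, this proves the bound in Theorem~\ref{thm:reach}.

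For $w=1/\Lambda$ the right side of~\eqref{eq:green} is $(\pi/4+o(1))\log\Lambda/\Lambda$. We may assume $\aGF\ge0$. Choose $X\in\spec(-J)$ with $\re X=\aGF$. Then $|X|\le1$ and $X\in\spec Z(X)$, so~\eqref{eq:green} applies at the complex level $\alpha=X$. This gives $\aGF\le(\sigma\pi/4+o(1))\log\Lambda/\Lambda$. With $\varepsilon=\delta/2$, this proves the bound in Theorem~\ref{thm:gain}.\qed

\subsection{Proof of Proposition~\ref{prop:dimension}}
Let $u(a)=\max\{\re X-\beta:X\in\spec Z(\beta+a)\}$, which is continuous and subharmonic by Lemma~\ref{lem:sub}. By~\eqref{eq:test}, $u(a)\le a$ on $[0,w)$ and $u(w)\ge w-5s$.

\citet{Elsner} proves that, for $d\times d$ matrices $Z$ and $Z'$, each eigenvalue of $Z'$ lies within $(\|Z\|+\|Z'\|)^{1-1/d}\|Z-Z'\|^{1/d}$ of an eigenvalue of $Z$. Take $R=s^{-1/2}$. For $|a|\le R$, the matrices $Z(\beta)$ and $Z(\beta+a)$ have norm at most $2$ and differ by at most $\sqrt s$. Since $u(0)\le0$, we get $u(a)\le\bar u:=4s^{1/(2d)}$.

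Let $M=w/3\le2/3$, so that $\log(R/M-1)\ge\log R=\Lambda/2$. Suppose $w>24s^{1/(2d)}/\Lambda$. Then the second part of Lemma~\ref{lem:compare} applies at $a=w$, with $\eta=0$ and $\cosh\zeta=2$. Since $\sinh\zeta-\zeta>0.4$, it gives $0.4M\le5s$, and so $w<40s$. But $d\ge2$ and $\Lambda\le s^{-1/2}$ give $w>24s^{3/4}\ge48s$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:norm}}
Let $\alpha\in[\beta,2]$ and $c=s(\alpha-\beta)\in[0,1)$. By~\eqref{eq:Z},
\[ H(\alpha)=(1-c)H(\beta)+\big[cs(Z(\beta)-\beta)+s(Z(\alpha)-Z(\beta))\big]. \]
The bracket has Euclidean norm at most $5cs$ by Lemma~\ref{lem:basic}. Passing to the $P$ norm costs at most the square root of the condition number, so its $P$ norm is at most $c$. Hence $\|H(\alpha)\|_P<1$.\qed

\subsection{Proof of Lemma~\ref{lem:game}}
Since $B^T=-B$, we have $J=\left[\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right]$. This matrix is orthogonally similar to $(A+B)\oplus(A-B)=\hat G\oplus\hat G^T$. Also $\hat G$ is unitarily similar to $G\oplus\bar G$. So $\|J\|=\|G\|\le1$.

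Conjugating the matrix in~\eqref{eq:char} by $I\oplus tI$ makes both of its off-diagonal blocks equal to $tB$. Its determinant is therefore
\[ \det(X+A+tB)\det(X+A-tB)=\det(X+p\hat G+q\hat G^T)^2, \]
because the two matrices on the left are transposes of each other. The unitary similarity above takes $\hat G^T$ to $G^*\oplus G^T$. It remains to note that $\det(X+p\bar G+qG^T)=\overline{\Delta_G(\bar X,\bar\alpha)}$.\qed

\subsection{Proof of Lemma~\ref{lem:amp}}
\paragraph{The target function.}
For $\varepsilon\in(0,1/10)$ let $r=1-2\varepsilon$, $\rho=1-3\varepsilon$, and
\[ f_0(X)=\arctan\frac{\rho}{X+\varepsilon}-\frac\pi4 . \]
This function is holomorphic on the Riemann sphere outside the segment $-\varepsilon+i[-\rho,\rho]$. The segment lies in the open convex set $\Omega=\{|X|<r,\ \re X<-\varepsilon/2\}$. For $\re X>-\varepsilon$ we have $f_0(X)=\pi/4-\arctan((X+\varepsilon)/\rho)$. So~\eqref{eq:arctan} gives
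\[ \re f_0(X)\le0\ \text{ for }|X|=r,\qquad\re f_0(x+iy)\le f_0(x)\ \text{ for }x>-\varepsilon . \]
Also $f_0'<0$ on $[-\varepsilon/4,2]$. Fix $\varepsilon$ so small that $f_0(0)>0$ and $-f_0'(x)/f_0(0)$ is within $\eta/2$ of $4/(\pi(1+x^2))$ on $[0,2]$.

\paragraph{Rational approximation.}
Let $\lambda,\tau>0$. By Runge's theorem, $e^{\lambda f_0}$ is a uniform limit of polynomials in $1/(X+\varepsilon)$ on the complement of $\Omega$ in the sphere. By symmetry under conjugation, these polynomials may be taken real. Since $e^{\lambda f_0}$ is bounded away from zero on this compact set, one of them equals $e^{\lambda f_0+\chi}$ with $|\chi|\le\tau$ outside $\Omega$. Here $\chi$ is the principal logarithm of a ratio close to one, so it is holomorphic and is real at real points. Define
\[ g(X)=\frac{\varepsilon\,e^{\lambda f_0(X)+\chi(X)}}{4(X+\varepsilon)},\qquad f=\lambda f_0+\chi+\log\frac\varepsilon4-\log(X+\varepsilon), \]
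so that $g=e^f$ near $Q'$. The function $g$ is a real polynomial in $1/(X+\varepsilon)$ with no constant term. If $\tau\le1$, then $|g|\le\varepsilon e/(4\rho)\le\varepsilon$ on $|X|=r$.

Cauchy's estimates give $|\chi'|,|\chi''|\le c\tau$ on $Q'$, with $c$ depending only on $\varepsilon$. Since $\chi'(x)$ is real, $\re\chi(x+iy)-\chi(x)\le c\tau y^2/2$. On $Q'$ we also have
\[ \log|x+iy+\varepsilon|-\log(x+\varepsilon)\ge\tfrac12\log(1+y^2/9)\ge y^2/36. \]
Fix $\tau\le\min\{1,1/(18c)\}$. Then $\re f(x+iy)\le f(x)$ on $Q'$, for every $\lambda$. As $\lambda\to\infty$, $f/\lambda\to f_0$ in $C^1[-\varepsilon/4,2]$. So for a large fixed $\lambda$, the choices $T_0=f(0)$ and $\omega=1-f/f(0)$ have all the stated properties.

\paragraph{Realization.}
Let $\mathcal V$ be the space of real polynomials in $1/(X+\varepsilon)$ with no constant term and degree at most that of $g$. Expand $v\in\mathcal V$ at infinity as $\sum_{j\ge0}v_jX^{-j-1}$, and give $\mathcal V$ the Euclidean norm $\|v\|^2=\sum_jv_j^2r^{-2j}$. Parseval's identity gives $\|g\|\le r\max_{|X|=r}|g|\le\varepsilon$.

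The shift $Sv=Xv-v_0$ has norm at most $r$. The map $(S+\varepsilon)v=(X+\varepsilon)v-v_0$ sends $\mathcal V$ to itself and lowers the degree, so it is nilpotent. In an orthonormal basis, let $G_0=-S$ and $b_0=g$, and let $c_0$ represent the functional $v\mapsto v_0$, which has norm at most one. For large $|X|$,
\[ c_0^T(X+G_0)^{-1}b_0=\sum_{j\ge0}(S^jg)_0X^{-j-1}=g(X). \]
Both sides are rational, so they agree everywhere.\qed

\subsection{Proof of Proposition~\ref{prop:ring}}
A \emph{block} is a triple $(G_j,b_j,c_j)$ with $\|G_j\|\le1-\varepsilon$ and real vectors satisfying $\|b_j\|\le\varepsilon$ and $\|c_j\|\le1$. Its \emph{gain} is
\[ g_j=c_j^TD_j^{-1}b_j,\qquad D_j=X+pG_j+qG_j^* . \]
All estimates below are uniform for $X\in Q$ and $|\alpha|\le2$. All error terms are holomorphic, and they are real for real arguments when $\nu=0$.

\paragraph{Amplifiers.}
For the block $(G_0-i\nu,b_0,c_0)$ we have $D_j=X-i\nu+G_0+O(s)$, and $X-i\nu\in Q'$. Since $-\varepsilon\notin Q'$, the inverse $D_j^{-1}$ is bounded for small $s$. The gain is
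\[ e^{T_0(1-\omega(X-i\nu))}(1+O(s)). \]

\paragraph{Links.}
For a factor $\varphi_j=\alpha-a_j$, let $v=\sqrt{s(1/4+a_j)}/4$ and take
\[
G_j=\mat{1/4}{1/2}{0}{1/4}\oplus\mat{1/4+s/16}{v}{v}{1/4},\qquad b_j=\tfrac\varepsilon2(1,0,1,0)^T,\qquad c_j=\tfrac12(1,0,-1,0)^T .
\]
For a factor $\varphi_j=\alpha-X$, replace the second summand by $\frac14I$. In both cases $\|G_j\|\le3/4$.

Put $Y=X+1/4$, so that $|Y|\ge1/5$ on $Q$. By~\eqref{eq:pq}, the first summand of $D_j$ has determinant
\[ d_1=Y^2-pq/4=Y^2+s(X-\alpha)/16. \]
The second has determinant $d_2=Y^2+s(X-a_j)/16$ in the first case and $d_2=Y^2$ in the second. So $D_j^{-1}$ is bounded, and $d_2-d_1=s\varphi_j/16$ exactly. The gain is
\[ \frac\varepsilon4\left(\frac Y{d_1}-\frac Y{d_2}\right)=\frac{\varepsilon s\,\varphi_j}{(1+4X)^3}\cdot\frac{Y^4}{d_1d_2}=\frac{\varepsilon s\,\varphi_j}{(1+4X)^3}\,(1+O(s)). \]

\paragraph{The loop.}
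Let $k$ be the least integer with $(\varepsilon s)^Ne^{kT_0}\ge|\Gamma|$. Put $T=kT_0$ and $K=k+N$. Then $T$ satisfies the stated bounds, and $3\le K=O(\Lambda)$ for small $s$. Choose $\theta\in[-1,1]$ with
\[ (-1)^K\theta\,(\varepsilon s)^Ne^{T}=\Gamma. \]
Take $k$ amplifiers and the $N$ links, numbered $1,\dots,K$ with indices read modulo $K$, and multiply one of the vectors $b_j$ by $\theta$. Regard all vectors as elements of the direct sum of the blocks, and set
\[ G=\bigoplus_jG_j+\sum_jb_{j+1}c_j^T . \]
The second term has one entry in each block row and block column, so its norm is at most $\varepsilon$. Thus $\|G\|\le1$, and $G$ has size $O(\Lambda)$.

\paragraph{The determinant.}
Consider a directed graph on the blocks, with a forward edge $j^+$ from $j$ to $j+1$ and a backward edge $j^-$ from $j+1$ to $j$. Define matrices $U$ and $V$ with one column for each edge:
\[ U_{j^+}=p\,b_{j+1},\quad V_{j^+}=c_j,\qquad U_{j^-}=q\,c_j,\quad V_{j^-}=b_{j+1}. \]
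With $D=\bigoplus_jD_j$, we have $X+pG+qG^*=D+UV^T$. Therefore
\[ \Delta_G=\det D\cdot\det(I+\mathcal N),\qquad\mathcal N=V^TD^{-1}U . \]
An entry $\mathcal N_{ef}$ vanishes unless the edge $e$ starts where $f$ ends. So each column has at most two nonzero entries. These are $O(1)$ in forward columns and $O(s)$ in backward columns.

Expand $\det(I+\mathcal N)$ as the sum of the principal minors of $\mathcal N$. The minor on an edge set $\mathcal E$ vanishes unless each block has equally many incoming and outgoing edges in $\mathcal E$. This condition says that $\mathbf 1[j^+\in\mathcal E]-\mathbf 1[j^-\in\mathcal E]$ does not depend on $j$. There are three cases, in which $c$ denotes a constant.
\begin{itemize}
\item The difference is $1$. Then $\mathcal E$ is the forward cycle, and the minor is $-(-p)^K\prod_jg_j$.
\item The difference is $-1$. Then $\mathcal E$ is the backward cycle, and the minor has modulus at most $(cs)^K$.
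\item The difference is $0$. Then $\mathcal E$ is a union of $l$ pairs $\{j^+,j^-\}$. The minor is $1$ if $l=0$, and has modulus at most $(cs)^l$ by Hadamard's inequality.
\end{itemize}
Summing the three cases gives
\[ \det(I+\mathcal N)=1+E_1-(-p)^K\prod_jg_j,\qquad|E_1|\le(1+cs)^K-1+(cs)^K=O(s\Lambda). \]
Since $\det D\ne0$, we have $\Delta_G=0$ exactly when $(-p)^K\prod_jg_j/(1+E_1)=1$. Substitute the gains. What remains besides the explicit terms in~\eqref{eq:loop} is a product of $(1+E_1)^{-1}$ and $2K$ factors of the form $1+O(s)$. Let $E$ be the sum of their principal logarithms.\qed

\subsection{Proof of Lemma~\ref{lem:decide}}
1. Suppose AGDA is not attractive at $\alpha$. By Lemmas~\ref{lem:basic} and~\ref{lem:game}, after conjugating if necessary, $\Delta_G(\cdot,\alpha)$ has a zero $X$ with $|X|\le2$ and $\re X\ge\alpha-5s$. For small $s$ this zero lies in $Q$. On $[-\varepsilon/4,2]$ the function $\Phi$ is increasing, with $\Phi'=O(\Lambda)$. Using~\eqref{eq:omega} and $|1+4X|\ge1+4\re X$, we reach the contradiction
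\[ 1=|\cL(X,\alpha)|\le\Big|\Gamma\prod_j(\alpha-a_j)\Big|\,e^{-\Phi(\alpha-5s)+O(s\Lambda)}\le\tfrac34e^{O(s\Lambda)}<1 . \]

2. The function $\cL(\cdot,\alpha)$ is real and continuous on $[0,2]$. By~\eqref{eq:omega2}, $\omega(2)\ge1$, so $|\cL(2,\alpha)|=O(|\Gamma|e^{-T})=O(s^N)$. Hence $\cL(X,\alpha)=1$ for some $X\in(x,2)$. By Lemma~\ref{lem:game}, $1+s(X-\alpha)$ is an eigenvalue of $H(\alpha)$.\qed

\subsection{Proof of Lemma~\ref{lem:laguerre}}
Let $\mathsf L_n$ be the Laguerre polynomial of degree $n$, all of whose roots are positive. We use two classical estimates \citep[equation (7.21.3) and Theorem 8.22.8]{Szego}:
\[ |\mathsf L_n(x)|e^{-x/2}\le1\ \text{ for }x\ge0,\qquad|\mathsf L_n(4n+2)|e^{-(2n+1)}\ge c\,n^{-1/3}\ \text{ for large }n, \]
where $c>0$ is an absolute constant. The second is the Plancherel--Rotach formula at the turning point.

Let $j=\lceil\sqrt n\rceil$, $N=n+j$ and $\xi_1=(2n+1)/N$. Then $\xi_1<2$, and $\xi_1\to2$ as $n\to\infty$. Let $W$ be the multiple of $\xi^j\mathsf L_n(2N\xi)$ with $W(\xi_1)e^{-N\xi_1}=2$. On $[0,2-\eta]$,
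\[ |W(\xi)|e^{-N\xi}\le\frac{2n^{1/3}}{c}\left(\frac{2-\eta}{\xi_1}\right)^{j}. \]
The right side tends to zero, so any large $n$ works.\qed

\subsection{Proofs of the Examples in Theorems~\ref{thm:window}, \ref{thm:reach} and~\ref{thm:gain}}
Each example is a game $L_G$ from Proposition~\ref{prop:ring}, so it is quadratic and has dimension $O(\Lambda)$. In each case we first fix $\eta$, $N$ and $\gamma_0$ in terms of the parameters of the theorem, and then let $s\to0$.

\paragraph{Theorem~\ref{thm:window}, part 2.}
Let $M=1/(\Lambda\omega'(0))$. Since $|\omega'(0)-4/\pi|\le\eta$, a small $\eta$ ensures
\[ \frac{\pi/2-\delta}{\Lambda}\le(2-\eta)M<2M\le\frac{\pi/2+\delta}{\Lambda}. \]
Take $W$, $N$ and $\xi_1$ from Lemma~\ref{lem:laguerre}, and let $\nu=0$. Define $\Gamma$ and the $a_j$ by
\[ \Gamma\prod_j(\alpha-a_j)=W(\alpha/M). \]
For small $s$ the $a_j$ lie in $[0,1]$, and $|\Gamma|$ is a constant times $\Lambda^N$. So $T=N\Lambda+O(\log\Lambda)$, and $\Phi(M\xi)=N\xi+o(1)$ uniformly for $\xi\in[0,2]$.

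For $\alpha\in[0,(2-\eta)M]$, the quantity in the first part of Lemma~\ref{lem:decide} is at most $1/2+o(1)$, so AGDA is attractive. At $\alpha=M\xi_1$ we have $\cL(\alpha,\alpha)=2+o(1)$, so AGDA is unstable by the second part.\qed

\paragraph{Theorem~\ref{thm:reach}, part 2.}
Since $\frac4\pi\arctan r_\gamma=\gamma/(1+\gamma)$, by~\eqref{eq:omega2} we can choose $\eta$ with $(1+\gamma)\omega(r_\gamma-\delta)<\gamma$. Take $N=1$, $\varphi_1=\alpha$, $\nu=0$ and $\Gamma=s^{-\gamma}/2$. Then $T=(1+\gamma)\Lambda+O(1)$.

For $\alpha\in[0,s^\gamma]$ we have $\Gamma\alpha e^{-\Phi(\alpha)}\le1/2$, so AGDA is attractive. For $\alpha\in[3s^\gamma,\Lambda^{-2}]$ we have $\Phi(\alpha)=o(1)$, so $\cL(\alpha,\alpha)\ge3/2-o(1)$. For $\alpha\in[\Lambda^{-2},r_\gamma-\delta]$ we have, with a constant $c>0$,
\[ \cL(\alpha,\alpha)\ge c\,\Lambda^{-2}s^{-\gamma+(1+\gamma)\omega(r_\gamma-\delta)}\to\infty . \]
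By Lemma~\ref{lem:decide}, AGDA is unstable in both of these ranges.\qed

\paragraph{Theorem~\ref{thm:gain}, part 2.}
Choose $\eta$ with $1/\omega'(0)>\pi/4-\delta$. Take $N=1$, $\varphi_1=\alpha$, $\nu=\varepsilon$ and $\Gamma=\Lambda$. Then $\Lambda\le T=(1+o(1))\Lambda$. By~\eqref{eq:omega2}, for all $\alpha\in[0,2]$,
\[ \Gamma\alpha e^{-\Phi(\alpha)}\le\Lambda\alpha\,e^{-\Lambda\alpha/2}\le2/e<3/4 . \]
So AGDA is attractive on $[0,2]$.

To locate an eigenvalue of $-J$, substitute
\[ X=i\nu+\frac{\log\Lambda+\zeta}{T\omega'(0)}. \]
For bounded complex $\zeta$, we have $T\omega(X-i\nu)=\log\Lambda+\zeta+O((\log\Lambda)^2/\Lambda)$. Hence
\[ \cL(X,X)\to i\nu(1+4i\nu)^{-3}e^{-\zeta} \]
locally uniformly in $\zeta$. The limit is nonconstant and takes the value one. By Rouch\'e's theorem, for all small $s$ the equation $\cL(X,X)=1$ has a solution with $\zeta=O(1)$. By Lemmas~\ref{lem:game} and~\ref{lem:basic}, this $X$ is an eigenvalue of $-J$. Its real part is $(1+o(1))\log\Lambda/(\Lambda\omega'(0))$.\qed

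\paragraph{Theorem~\ref{thm:gain}, part 3.}
Let $x=1-\delta/2$. By~\eqref{eq:omega2} we can choose $\eta$ with $\omega(x)<1$, and then $\gamma>0$ with $(1+\gamma)\omega(x)<\gamma$. Take $N=1$, $\varphi_1=\alpha-X$, $\nu=0$ and $\Gamma=-s^{-\gamma}$.

Now $\cL(X,X)=0$ for all $X\in Q$ with $|X|\le2$. By Lemmas~\ref{lem:game} and~\ref{lem:basic}, $-J$ has no eigenvalue in $Q$, so $\aGF\le-\varepsilon/4$. Proposition~\ref{prop:simultaneous} then shows that GDA and EGM are attractive on $[0,2]$ for small $s$.

For $\alpha\in[0,1-\delta]$ we have $x-\alpha\ge\delta/2$. So, with a constant $c>0$,
\[ \cL(x,\alpha)\ge c\,s^{-\gamma+(1+\gamma)\omega(x)}\to\infty . \]
The second part of Lemma~\ref{lem:decide} gives a real eigenvalue of $H(\alpha)$ larger than $1+s\delta/2$.\qed

\end{document}
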